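\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}[section]
\setlist[enumerate]{label=(\roman*),itemsep=1pt}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator*{\argmin}{argmin}

\title{Majorization-minimization Bregman proximal gradient algorithms without level-boundedness: convergence and escape to infinity in Kullback--Leibler NMF}
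\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Nonnegative matrix factorization (NMF) with the Kullback--Leibler divergence can be computed by the majorization-minimization Bregman proximal gradient algorithm (MMBPG) of Takahashi, Tanaka, and Ikeda, or by its extrapolated version (MMBPGe).
Their convergence theorems need bounded level sets, which the unregularized problem does not have.
We treat analytic objectives whose level sets are bounded only up to rescaling, and we assume nothing about the iterates.
Either the iterates have finite length and converge to a Karush--Kuhn--Tucker (KKT) point, or they grow like the square root of an iterated logarithm and have finite length after normalization.
In both cases the objective approaches its limit at the rate $O(1/k)$, and we identify the constant.
For NMF, all accumulation points of the balanced factors are KKT points, for every data matrix and every positive start, and the product of the factors converges for almost every data matrix.
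The second alternative does occur: for an open set of positive data matrices, both algorithms diverge like $\sqrt{\log k}$ from an open set of starts.
\end{abstract}

\section{Introduction}
Given $X\in\R_+^{m\times n}$ and a rank $r$, NMF with the Kullback--Leibler divergence (KL-NMF) is the problem
\begin{equation}\label{nmf}
\min_{W\in\R_+^{m\times r},\,H\in\R_+^{r\times n}} f(W,H)+g(W,H),\qquad
f=\sum_{i,j}\Bigl(X_{ij}\log\frac{X_{ij}}{(WH)_{ij}}-X_{ij}+(WH)_{ij}\Bigr),
\end{equation}
where $g$ is a regularizer. The standard problem has $g\equiv0$. Its classical solvers, such as the multiplicative updates~\cite{LS}, alternate between $W$ and $H$; see the comparison in~\cite{HG}.

Takahashi, Tanaka, and Ikeda~\cite{TTI} combined the auxiliary function of~\cite{LS} with the Bregman proximal gradient algorithm~\cite{BSTV}. With the kernel
\begin{equation}\label{kernel}
\phi(x)=\sum_i\bigl(-\log x_i+\tfrac12x_i^2\bigr),
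\end{equation}
their algorithms MMBPG and MMBPGe update both factors at once and in closed form.
Their main results~\cite[Theorems 3.4 and 3.7, Corollary 4.4]{TTI} assert finite length and convergence to a KKT point when the objective is level-bounded.
This excludes $g\equiv0$, because $f$ is unchanged when a column of $W$ is multiplied, and the matching row of $H$ divided, by the same number.
Their argument also uses the Lipschitz continuity of $\nabla\phi$ near the accumulation points, which is available only when these points are positive.

Later work has concentrated on the boundary, where Bregman methods have spurious stationary points~\cite{CLS}.
Chen and So~\cite{CS} proved convergence of the iterates for the Shannon entropy.
Chen, Fan, and So~\cite{CFS} extended this to bounded sequences and kernels with closed domain, and showed that the inequality they use fails for $-\log x$.
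Unbounded trajectories are understood in continuous time: Do, Jentzen, and Kuckuck proved that definable gradient trajectories have finite spherical length~\cite{DJK1} and do not oscillate~\cite{DJK2}; see also Ding~\cite{Ding}.
None of these results applies to MMBPG(e) on~\eqref{nmf} with $g\equiv0$.

In this paper, we replace level-boundedness by level-boundedness modulo scaling.
Theorem~\ref{main} shows that the whole sequence still converges, provided that limits at infinity are admitted. Either $x^k$ has finite length and tends to a KKT point, possibly on the boundary, or $x^k/\sqrt{\log_jk}$ tends to a nonzero vector for some iterated logarithm $\log_j$.
The theorem also gives stationarity after rescaling and the exact constant in an $O(1/k)$ rate.
Corollary~\ref{cor} applies it to KL-NMF.
Theorem~\ref{div} shows that divergence persists under perturbation of the data, so the conclusion of~\cite{TTI} cannot be extended unchanged to $g\equiv0$.

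Two limitations should be stated. We work with the kernel~\eqref{kernel} and analytic objectives, not with general kernels and Kurdyka--\L{}ojasiewicz functions. Also, when the factors diverge, we prove that their balanced versions converge only if one accumulation point is an isolated KKT point.

The divergence comes from a conservation law; for such laws in continuous time, see~\cite{MGP}.
The growth bound in Lemma~\ref{cons} is an elementary case of an idea of Kempf and Ness~\cite{KN}.
Our renormalized potentials are modeled on the control functions of Kurdyka, Mostowski, and Parusi\'nski~\cite{KMP}.

Section~\ref{prelim} prepares two inequalities for subanalytic functions. Section~\ref{conv} proves the convergence theorem, Section~\ref{app} treats KL-NMF, and Section~\ref{end} concludes.

\paragraph*{Notation}
Products, powers, exponentials, and logarithms of vectors are taken componentwise.
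We write $\Delta a_k=a_{k+1}-a_k$, and $\log_j$ is the $j$-fold iterated logarithm.
The positive constants $c,C$ do not depend on $k$ and may change from line to line; $a\lesssim b$ means $a\le Cb$, and $a\asymp b$ means $a\lesssim b\lesssim a$.
Estimates along a sequence are meant for large $k$.
A subspace is \emph{rational} if it is spanned by rational vectors.

\section{Preliminaries}\label{prelim}
\subsection{KKT Points and Bregman Distances}
A point $x\in\R^N_+$ is a \emph{KKT point} of $\Psi$ if $\partial_i\Psi(x)\ge0$ and $x_i\partial_i\Psi(x)=0$ for all $i$. It is \emph{strictly complementary} if, in addition, $x+\nabla\Psi(x)>0$.
The Bregman distance of~\eqref{kernel} is
\[
D_\phi(x,y)=\sum_i\Bigl(\frac{x_i}{y_i}-1-\log\frac{x_i}{y_i}+\frac12(x_i-y_i)^2\Bigr).
\]
A pair $(\hat f,\phi)$ is \emph{$L$-smad} if $L\phi\pm\hat f$ are convex on $\R^N_{++}$~\cite{BSTV}.
An \emph{auxiliary function} of $f$ at $x$ is a smooth majorant of $f$ on $\R^N_{++}$ with the same value and gradient at $x$.

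\subsection{Subanalytic Functions in Logarithmic Coordinates}
\begin{definition}
A $\mathcal C^1$ function $\psi$ on an open subset of $\R^d$ is \emph{tame} if $\psi\circ\log$ is globally subanalytic~\cite{DM}.
\end{definition}
Exponentials of rational linear forms are tame. Tameness is preserved by sums, products, rational linear substitutions, and restriction to sets defined by strict inequalities between tame functions. It is also preserved by composition with a function that is analytic near a compact interval containing the range.
We will often use that, for a finite family of subspaces,
\begin{equation}\label{lin}
\dist(\xi,V\cap V')\lesssim\dist(\xi,V)+\dist(\xi,V').
\end{equation}
Below, functions depend on $(\tau,\xi)\in\R^j\times\R^d$, and $\nabla$ is the gradient in $\xi$. The parameters $\tau$ will satisfy
\begin{equation}\label{sep}
\tau_i\ge C\tau_{i+1}\quad(i<j),\qquad \tau_j\ge C(\|\xi\|+s).
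\end{equation}
This condition is void when $j=0$.

\begin{lemma}\label{flat}
Let $\psi_a$ be finitely many bounded tame functions on a common domain $U$. There are a constant $C$ and a finite family $\mathcal V$ of rational subspaces of $\R^d$ with the following property. If $(\tau,\xi)\in U$ and $s\ge C$ satisfy~\eqref{sep}, then some $V\in\mathcal V$ satisfies $\dist(\xi,V)\le Cs$ and
\[
|\ip{p}{\nabla\psi_a(\tau,\xi)}|\le Ce^{-s}\bigl(1+\|\nabla\psi_a(\tau,\xi)\|\bigr)\|p\|\qquad\text{for all $p\in V$ and all $a$.}
\]
\end{lemma}
\begin{proof}
First let $j=0$, and put $z=e^\xi/(1+e^\xi)$. The graph of $\psi=(\psi_a)$ as a function of $z$ is bounded, subanalytic, and open in its closure.
By the uniformization theorem~\cite[Theorem 0.1]{BM}, the closure is the image of a compact analytic manifold under an analytic map.
Discard the components on which $\prod_iz_i(1-z_i)$ vanishes identically.
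After a further proper surjective analytic map, this product is locally a monomial times a unit~\cite[Corollary 4.9]{BM}, and hence so is each factor.
Thus the graph is covered by finitely many parametrizations by $y\in[-1,1]^{d'}$ in which
\[
\xi=A\log|y|+\upsilon(y).
\]
Here $A$ is an integer matrix, and $\upsilon$ and $\psi$ are analytic in $y$ near the closed cube. If $y$ maps into the graph and $y_i=0$, then the $i$th column of $A$ is zero and that term is omitted.

Given $\xi$, choose such a $y$, and put $J=\{i:|y_i|\le e^{-s}\}$ and $V=A\R^J$. Then $\dist(\xi,V)\le Cs$.
Write $p\in V$ as $A\tilde p$ with $\tilde p\in\R^J$ and $\|\tilde p\|\lesssim\|p\|$.
Along the vector field $\sum_i\tilde p_iy_i\partial_{y_i}$, the derivative of $\xi$ is $p+O(e^{-s}\|p\|)$ and that of $\psi_a$ is $O(e^{-s}\|p\|)$. The chain rule gives the claim.

For $j\ge1$, apply this case to all variables. Since the family is finite, \eqref{sep} with a larger $C$ forces the first coordinate vector to lie in $V$, then the second, and so on. Hence $V=\R^j\times V'$.
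For large $s$, the inequality for these vectors gives $\|\nabla_\tau\psi_a\|\le1+\|\nabla\psi_a\|$. Therefore $V'$ has the required properties.
\end{proof}

The next lemma takes the place of the Kurdyka--\L{}ojasiewicz inequality. Put
\[
R_s(F)=\sum_{i:\,|\xi_i|>s}|\partial_{\xi_i}F|+e^{-s}\|\nabla F\|.
\]
\begin{lemma}\label{grad}
For every positive tame $F$ there is a constant $C$ such that $F\le CR_s(F)$ whenever $s\ge C$, $\log(1/F)\ge Cs$, and \eqref{sep} holds with $\log(1/F)$ in place of $s$.
\end{lemma}
\begin{proof}
Apply Lemma~\ref{flat} to $Fe^{-\varsigma}$ on $\{Fe^{-\varsigma}<2\}$, in the variables $(\xi,\varsigma)$, at $\varsigma=\log F$.
Intersect $V$ with the subspace on which $p_i=0$ whenever $|\xi_i|\le s$. By~\eqref{lin}, $(\xi,\varsigma)$ is within $C's$ of the intersection.
If $|\varsigma|>C's$, the intersection contains a vector $(p,1)$, which can be taken from a fixed finite set. Then $|\ip{p}{\nabla F}-F|\lesssim e^{-s}(F+\|\nabla F\|)$, and the claim follows for large $s$.
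\end{proof}

\section{Convergence without Level-Boundedness}\label{conv}
We minimize $\Psi=f+g$ over $\R^N_+$. A \emph{level set} is a set $\{x\in\R^N_{++}:\Psi(x)\le\ell\}$.

\begin{assumption}\label{A1}
There are a function $f_0$ and a rational subspace $\B\subset\R^N$ such that:
\begin{enumerate}
\item $f$, $f_0$, and $g$ are real-analytic on an open set that contains the closure of every level set.
\item $f$ and $f_0$ are invariant under $x\mapsto e^bx$ for $b\in\B$. The function $g$ is convex on $\R^N_{++}$ and depends only on coordinates in which every $b\in\B$ vanishes.
\item For each level set there is a constant $R$ such that each of its points $x$ satisfies $\|e^bx\|\le R$ for some $b\in\B$.
\end{enumerate}
\end{assumption}
For $\B=\{0\}$, condition (iii) is level-boundedness. Starting from $x^{-1}=x^0\in\R^N_{++}$, we consider
\begin{equation}\label{alg}
y^k=x^k+\beta_k(x^k-x^{k-1}),\qquad
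x^{k+1}=\argmin_{x\in\R^N_{++}}\Bigl\{\ip{\nabla\hat f_k(y^k)}{x}+g(x)+\frac1{\lambda_k}D_\phi(x,y^k)\Bigr\}.
\end{equation}
Here $\beta_k\in[0,1]$ is any number for which $y^k>0$ and $D_\phi(x^k,y^k)\le\rho D_\phi(x^{k-1},x^k)$; we put $\beta_k=0$ if $x^k=x^{k-1}$.
The restart rule of MMBPGe produces such $\beta_k$, and MMBPG is the case $\rho=0$.

\begin{assumption}\label{A2}
Each $\hat f_k$ is an auxiliary function of $f$ at $x^k$, the difference $\hat f_k-f_0$ is affine in $\log x$, and $(\hat f_k,\phi)$ is $L_k$-smad. For some $M,\kappa>0$ and all $k$,
\[
\lambda_kL_k\le1,\qquad \rho(1+\lambda_kL_k)+\kappa\le\lambda_kM\le1-\kappa .
\]
\end{assumption}
These are the step-size conditions of~\cite[Theorem 3.7]{TTI} with a uniform margin $\kappa$, except that $\lambda_k=1/L_k$ is allowed. For MMBPG, the second condition only keeps $\lambda_k$ away from $0$ and $\infty$. Both assumptions are in force throughout this section.

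\subsection{Local Form of the Iteration and a Conservation Law}
Put $E=\Psi\circ\exp$ and $E_0=f_0\circ\exp$.
By Assumption~\ref{A1}, every level set can be rescaled into a compact set near which $f,f_0,g$ are analytic.
So $\Psi$ is bounded below. Each derivative of $f\circ\exp$, $E_0$, $g\circ\exp$, and $g$ is bounded on level sets, and hence on uniform neighborhoods of them in the coordinates $\log x$.
Since $e^{\B}$ is semialgebraic, $E$ and the components of $\nabla E_0$ are tame on each set $\{E<\ell\}$.

We use the notation
\begin{gather*}
u^k=\log x^k,\quad S=\diag\bigl(1+(x^k)^2\bigr)^{-1/2},\quad \delta^k=S^{-1}\Delta u^k,\quad d_k=\|\delta^k\|+\|\delta^{k-1}\|,\\
\Sigma=\diag(x^k)S,\qquad B=\Sigma\nabla^2\hat f_k(x^k)\Sigma,\qquad G=\Sigma\nabla^2g(x^k)\Sigma .
\end{gather*}
The matrices depend on $k$. Since $\Sigma\nabla^2\phi(x^k)\Sigma=I$, we have $-L_kI\preceq B\preceq L_kI$; also $G\succeq0$.
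The \emph{effective time} $t_k$ is defined by
\[
\omega_{-1}=0,\qquad\omega_k=\beta_k\omega_{k-1}+\lambda_k,\qquad t_k=\textstyle\sum_{0\le i<k}\omega_i .
\]

\begin{lemma}\label{local}
The sequence $\Psi(x^k)+MD_\phi(x^{k-1},x^k)$ is nonincreasing, $\Psi(x^k)$ has a limit $\Psi^*$, and $\sum_kd_k^2<\infty$. Moreover, $\limsup\beta_k^2\le\rho<1$, $\omega_k\asymp1$, and
\begin{align}
(I+\lambda_kG)\delta^k&=\beta_k(I-\lambda_kB)\delta^{k-1}-\lambda_kS\nabla E(u^k)+O(d_k^2),\label{l1}\\
\Delta E(u^k)&\le\ip{S\nabla E(u^k)}{\delta^k}+\tfrac12\ip{(B+G)\delta^k}{\delta^k}+O(d_k^3).\label{l2}
\end{align}
For all $p\in\R^N$,
\begin{equation}\label{BG}
\|Bp\|+\|Gp\|\lesssim\|Sp\|,\qquad
\|Sp-p\|+\|Bp\|+\|Gp\|\lesssim\|\nabla^2E_0(u^k)p\|+\|x^kp\|+d_k\|p\|.
\end{equation}
\end{lemma}
\begin{proof}
By~\cite[Lemma 3.5]{TTI},
\[
\lambda_k\Delta\Psi(x^k)\le(1+\lambda_kL_k)D_\phi(x^k,y^k)-(1-\lambda_kL_k)D_\phi(x^{k+1},y^k)-D_\phi(x^k,x^{k+1}).
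\]
So the first sequence decreases by at least $cD_\phi(x^k,x^{k+1})$ at each step, and these distances are summable. In particular, $\Delta u^k\to0$. Componentwise,
\[
x^{k+1}-x^k=\Sigma\delta^k(1+O(\|\Delta u^k\|)),\qquad y^k-x^k=\beta_k\Sigma\delta^{k-1}(1+O(\|\Delta u^{k-1}\|)).
\]
Hence $D_\phi(x^k,x^{k+1})=(\frac12+o(1))\|\delta^k\|^2$ and $D_\phi(x^k,y^k)=(\frac12+o(1))\beta_k^2\|\delta^{k-1}\|^2$. This proves the claims on $\Psi(x^k)$, $d_k$, $\beta_k$, and $\omega_k$.

The coefficient of $\log x$ in $\hat f_k-f_0$ is $x^k\nabla(f-f_0)(x^k)$. It is bounded and orthogonal to $\B$.
Thus $\phi$, $\hat f_k$, and $g$, evaluated at $x^k+\Sigma z$, have uniformly bounded third derivatives in $z$ near $0$. Expanding the optimality condition
\begin{equation}\label{opt}
\nabla\phi(x^{k+1})-\nabla\phi(y^k)=-\lambda_k\bigl(\nabla\hat f_k(y^k)+\nabla g(x^{k+1})\bigr)
\end{equation}
gives~\eqref{l1}, and so $\|S\nabla E(u^k)\|\lesssim d_k$. Expanding the majorant $\hat f_k+g$ then gives~\eqref{l2}.
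Finally, \eqref{BG} follows from the definition of $G$ and from $B=S\bigl(\nabla^2E_0-\diag(\nabla E-x^k\nabla g)\bigr)S$.
\end{proof}

\begin{lemma}[Conservation law]\label{cons}
For each $b\in\B$, the sequence $\ip{b}{u^k+\frac12(x^k)^2}$ converges. Moreover, $1+\|x^k\|^2\asymp1+\|P_\B u^k\|$, where $P_\B$ is the orthogonal projection onto $\B$.
\end{lemma}
\begin{proof}
Let $\chi(x)=\log x+x^2/2$ and $J(x)=\ip{b}{\chi(x)}$. In one variable,
\[
\chi(x)-\chi(y)=y\bigl(\phi'(x)-\phi'(y)\bigr)+D_\phi(y,x),\qquad|\chi''|\le\phi''.
\]
The function $\hat f_k$ is invariant under $e^\B$, and $b\,\nabla g=0$. So the right side of~\eqref{opt} is orthogonal to $by^k$, and $J(x^{k+1})-J(y^k)=O(d_k^2)$.
Taylor's formula gives $J(y^k)-J(x^k)=\beta_k\Delta J(x^{k-1})+O(d_k^2)$. Therefore $|\Delta J(x^k)|\le\beta_k|\Delta J(x^{k-1})|+Cd_k^2$, and $\sum_k|\Delta J(x^k)|<\infty$.

It remains to show that $\|x\|^2\lesssim1+\|P_\B x^2\|$ on a level set. Otherwise there is a sequence in it with $\|x\|\to\infty$ and $x^2/\|x\|^2\to p\perp\B$, where $p\ge0$ and $\sum_ip_i=1$.
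Then $\ip{p}{\log x}\to\infty$. But this quantity is invariant under $e^\B$, so it is at most $\log R$.
\end{proof}

\subsection{Renormalized Potential Functions}
We now remove the drift of $u^k$, one time scale after another. Put $T_0=t_k$ and $T_{l+1}=\log T_l$. Given $j\ge0$ and $q^1,\dots,q^j\in\R^N$, let
\begin{gather*}
\tau^k=(T_1,\dots,T_j),\qquad T=T_j,\qquad h_k=(T_0\cdots T_{j-1})^{-1},\qquad w^k=u^k+\textstyle\sum_{l\le j}T_lq^l,\\
v^k=S^{-1}\Delta w^k/h_k,\qquad\eta_k=\|v^k\|+\|v^{k-1}\|+1/T,\qquad\varepsilon_k=d_k+1/T .
\end{gather*}
Note that $\Delta T=\omega_kh_k(1+O(1/k))$. For a function $F(\tau,w)$, we write $F_k=F(\tau^k,w^k)$, and $\nabla F$ is its gradient in $w$ at that point.

\begin{definition}
A $\mathcal C^1$ function $F$ is a \emph{potential of order $j$} if
\begin{align}
(I+\lambda_kG)v^k&=\beta_k(I-\lambda_kB)v^{k-1}-\lambda_kS\nabla F+O(\varepsilon_k\eta_k),\label{P1}\\
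\Delta F_k&\le h_k\bigl[\ip{S\nabla F}{v^k}+\tfrac12\ip{(B+G)v^k}{v^k}+O(\varepsilon_k\eta_k^2)\bigr].\label{P2}
\end{align}
For $j\ge1$ we also require that $w^k=o(T)$ and that, for each $i$, the first nonzero number among $q^1_i,\dots,q^j_i$, if there is one, is positive.
The potential is \emph{regular} if it is tame, $F_k\to0$, and all $q^l$ are rational and orthogonal to $\B$.
\end{definition}
By Lemma~\ref{local}, $E-\Psi^*$ is a regular potential of order $0$.

Let $\I$ be the union of the supports of the $q^l$. If $i\in\I$ and $l$ is the first index with $q^l_i\ne0$, then $x^k_i\le e^{-cT_l}$. If $i\notin\I$, then $w^k_i=u^k_i$.
So for $s\ge\log(1+\|x^k\|)$, the inequality $|w_i^k|>s$ implies $x_i^k\le1$. Since $\|S\nabla F\|\lesssim\eta_k$ by~\eqref{P1}, we obtain
\begin{equation}\label{R}
R_s(F)\lesssim(1+\|x^k\|)\eta_k\quad\text{for }s\ge0,\qquad R_s(F)\lesssim\eta_k\quad\text{for }s\ge\log(1+\|x^k\|).
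\end{equation}
In each use of Lemmas~\ref{flat} and~\ref{grad} with $j\ge1$, the quantities compared with $\tau_j=T$ in~\eqref{sep} will be $o(T)$. Hence~\eqref{sep} holds for large $k$.

\begin{lemma}\label{energy}
For every potential, $\E_k=F_k+\frac M2h_k\|v^{k-1}\|^2+1/T$ satisfies $\Delta\E_k\le-ch_k\eta_k^2$.
\end{lemma}
\begin{proof}
Let $A=I-\lambda_kB$, so that $0\preceq A\preceq(1+\lambda_kL_k)I$. Let $e^k$ be the remainder in~\eqref{P1}.
Take the inner product of~\eqref{P1} with $v^k/\lambda_k$, and use $2\beta_k\ip{Av^{k-1}}{v^k}\le\beta_k^2\ip{Av^{k-1}}{v^{k-1}}+\ip{Av^k}{v^k}$. With $G\succeq0$, this gives
\begin{align}
&\ip{S\nabla F}{v^k}+\tfrac12\ip{(B+G)v^k}{v^k}
\le\frac{\beta_k^2\ip{Av^{k-1}}{v^{k-1}}-\|v^k\|^2}{2\lambda_k}+C\|e^k\|\|v^k\|\notag\\
&\qquad\le\tfrac M2\bigl(\|v^{k-1}\|^2-\|v^k\|^2\bigr)-c\bigl(\|v^k\|^2+\|v^{k-1}\|^2\bigr)+C\|e^k\|\|v^k\|.\label{quad}
\end{align}
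The second line uses Assumption~\ref{A2} and $\limsup\beta_k^2\le\rho$. Now use~\eqref{P2}, $h_{k+1}\le h_k$, $\varepsilon_k\to0$, and $-\Delta(1/T)\asymp h_k/T^2$.
\end{proof}

\begin{lemma}\label{rate}
For a regular potential,
\[
|F_k|+h_k\eta_k^2\lesssim\frac1T,\qquad\sum_{k\le i<k'}h_i\eta_i\lesssim1+\log\frac{T(k')}{T(k)},\qquad\|w^k\|+\|x^k\|^2\lesssim\log T .
\]
\end{lemma}
\begin{proof}
Lemma~\ref{energy} gives $\sum h_k\eta_k^2<\infty$. Hence $\E_k\downarrow0$ and $\E_k\le F_k+C\eta_k$. Summing the decrements gives $\E_k\gtrsim h_k\eta_k^2+1/T$.

If $F_k\le1/T$, then $F_k\le\eta_k$. Otherwise we apply Lemma~\ref{grad} with a constant $s$, and use~\eqref{R}. In both cases $\E_k\lesssim(1+\|x^k\|)\eta_k$, so
\[
\|\Delta w^k\|\le h_k\eta_k\lesssim(1+\|x^k\|)\log(\E_k/\E_{k+1}).
\]
Since $P_\B u^k=P_\B w^k$, Lemma~\ref{cons} gives $\|x^k\|^2\lesssim1+\|w^k\|$.
Thus $K_k=1+\max_{i\le k}\|w^i\|$ satisfies $K_k\lesssim\sqrt{K_k}\log(1/\E_k)$, and $\|x^k\|\lesssim\log(1/\E_k)$.

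As $F_k\le\E_k$, we may now take $s=C+\log(1+\|x^k\|)$ in Lemma~\ref{grad}. This improves the bound to $\E_k\lesssim\eta_k$.
Then $\Delta(1/\E_k)\gtrsim h_k$, so $\E_k\asymp1/T$. Also $h_k\eta_k\lesssim\log(\E_k/\E_{k+1})$. The three claims follow.
\end{proof}
At order $0$ this gives $d_k\lesssim k^{-1/2}$. Hence $\varepsilon_k\lesssim T^{-1/2}$ at every order, and $\varepsilon_k\lesssim1/T$ at every order $j\ge1$.

\begin{lemma}\label{dir}
For a regular potential, $-w^k/\log T$ converges to a vector $q$ with $q_i\ge0$ for $i\notin\I$. For some $\epsilon\in(0,\frac14)$, the following holds with $p=q$:
\begin{equation}\label{F}
|F_k-\ip{p}{S\nabla F}|\lesssim T^{-\epsilon}\eta_k,\qquad\|x^kp\|+\|Sp-p\|+\|Bp\|+\|Gp\|\lesssim T^{-\epsilon}.
\end{equation}
\end{lemma}
\begin{proof}
Put $\sigma=\log T$, and let $\Omega$ be the compact set of accumulation points of $-w^k/\sigma$. Fix $p\in\Omega$. Since $\|x^k\|^2\lesssim\sigma$, we have $p_i\ge0$ for $i\notin\I$.

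Apply Lemma~\ref{flat}, with $\xi=(\sigma,w)$ and $s=2\epsilon\sigma$, to $e^\sigma F$ and the components of $\nabla E_0(w-\sum_l\tau_lq^l)$. We restrict them to a domain that contains the sequence and on which they are bounded; Lemma~\ref{rate} allows this.
Let $\epsilon=\epsilon(p)$ be small, and suppose that $\|w^k/\sigma+p\|\le\epsilon$.
Then $\dist((1,-p),V)\le C\epsilon$, so $(1,-p)\in V$ because $\mathcal V$ is finite. Also $\|x^kp\|\lesssim T^{-2\epsilon}$.
The lemma gives
\[
|TF_k-T\ip{p}{\nabla F}|\lesssim T^{-2\epsilon}(1+T\|\nabla F\|),\qquad\|\nabla^2E_0\,p\|\lesssim T^{-2\epsilon}.
\]
By~\eqref{BG} and $\|\nabla F\|\lesssim\sqrt\sigma\,\eta_k$, the bounds~\eqref{F} hold for all large $k$ with $\|w^k/\sigma+p\|\le\epsilon(p)$.

Let $q$ be a point of least norm in $\Omega$, and suppose that $\Omega\ne\{q\}$. Regard $w$ as a piecewise linear function of $\sigma$. By Lemma~\ref{rate}, $\|w(\sigma')-w(\sigma)\|\lesssim1+|\sigma'-\sigma|$.
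For some $\bar\epsilon\in(0,\epsilon(q))$, the quantity $\|w/\sigma+q\|$ rises from $\bar\epsilon/2$ to $\bar\epsilon$ infinitely often. Each late rise multiplies $\sigma$ by a factor bounded away from $1$.
So there are $\varrho_0\in(0,1)$ and arbitrarily large $R$ such that $\|w/\sigma+q\|\le\bar\epsilon$ on $[\varrho_0R,R]$, with equality at $R$.
Along a subsequence, $-w(\varrho R)/R$ converges uniformly on $[\varrho_0,1]$ to a Lipschitz curve $z(\varrho)$ with $z(\varrho)/\varrho\in\Omega$.

Fix $\varrho\in(\varrho_0,1)$, and put $p=z(\varrho)/\varrho$. For the indices with $\sigma/R$ in a small fixed interval around $\varrho$, the bounds~\eqref{F} hold for both $p$ and $q$. There~\eqref{P1} gives
\[
|\ip{p-q}{v^k}|\le\beta_k|\ip{p-q}{v^{k-1}}|+o(\eta_k).
\]
Multiply by $h_k$ and sum. Since $\limsup\beta_k<1$ and $\sum h_k\eta_k\lesssim R$ over these indices, we get $\sum|\ip{p-q}{\Delta w^k}|=o(R)$. Thus $\ip{p-q}{z}$ is constant near $\varrho$.

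Consequently, $y(\varrho)=z(\varrho)-\varrho q$ satisfies $\ip{y}{z'}=0$ almost everywhere. Using $\|z(\varrho)\|\ge\varrho\|q\|$, we find
\[
(\|y\|^2)'=-2\ip{y}{q}\le\|y\|^2/\varrho .
\]
So $\|y\|^2/\varrho$ is nonincreasing, and $\bar\epsilon^2=\|y(1)\|^2\le\|y(\varrho_0)\|^2/\varrho_0\le\varrho_0\bar\epsilon^2$. This is a contradiction.
\end{proof}

Put $q^{j+1}=q$, and mark the quantities of order $j+1$ with a prime. Thus $T'=\log T$, $h'_k=h_k/T$, and $w'^k=w^k+T'q$. Define
\[
F'(\tau,\sigma,w')=e^\sigma F(\tau,w'-\sigma q)-\ip{q}{w'},
\]
so that $F'_k=TF_k-\ip{q}{w'^k}$ and $\nabla F'=T\nabla F-q$.

\begin{lemma}\label{next}
Let $F$ be a regular potential of order $j$.
\begin{enumerate}
\item $F'$ is a potential of order $j+1$, the vector $q$ is rational, and $e^{F'}$ is tame on a domain containing the sequence. Moreover, $F'_k=O(\log T')$ and $h_k'\eta_k'^2=O(1)$.
\item If $q\perp\B$, then $F'_k$ converges, $F'-\lim F'_k$ is regular, and $\ip{q}{w'^k}$ is bounded.
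\item If $q=0$, then $\sum_k\|\Delta w^k\|<\infty$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) By~\eqref{F},
\[
Tv^k=v'^k-\omega_kq+O(T^{-\epsilon}),\qquad TS\nabla F=S\nabla F'+q+O(T^{-\epsilon}).
\]
Hence $\nu_k:=T\eta_k\asymp1+\|v'^k\|+\|v'^{k-1}\|$, and $h'_k\eta_k'^2\lesssim Th_k\eta_k^2\lesssim1$.
Multiply~\eqref{P1} by $T$. The multiples of $q$ cancel, since $\omega_k=\beta_k\omega_{k-1}+\lambda_k$. This gives~\eqref{P1} for $F'$ with remainder $O(T^{-\epsilon}\nu_k)$. Next, \eqref{P2} and~\eqref{F} give
\begin{align*}
\Delta(TF_k)&\le h_k'\bigl[\ip{TS\nabla F}{v'^k-\omega_kq}+\omega_kTF_k+\tfrac12\ip{(B+G)v'^k}{v'^k}+O(T^{-\epsilon}\nu_k^2)\bigr]\\
&=h_k'\bigl[\ip{TS\nabla F}{v'^k}+\tfrac12\ip{(B+G)v'^k}{v'^k}+O(T^{-\epsilon}\nu_k^2)\bigr].
\end{align*}
Subtracting $\Delta\ip{q}{w'^k}=h_k'\ip{Sq}{v'^k}$ gives~\eqref{P2} for $F'$. The remainders have the required size, because $\nu_k\lesssim T'\eta'_k$ and $T^{-\epsilon}\le T'^{-3}$. The other conditions on a potential follow from Lemma~\ref{dir}.

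Since $\E_k'\ge F'_k=o(T')$, Lemma~\ref{energy} gives $\sum_{i\le k}h'_i\eta_i'^2=o(T')$. So $\eta'_k\to0$ along a subsequence, and there $TS\nabla F\to q$. We may assume that the subspace $V$ in the proof of Lemma~\ref{dir} is fixed along it.
Consider the rational affine space
\[
\{p:(1,-p)\in V,\ \supp p\subset\supp q\}\ni q .
\]
For $p$ in this space, $(0,p-q)\in V$, so Lemma~\ref{flat} gives $\ip{p-q}{T\nabla F}\to0$. Thus $\ip{p-q}{q}=0$. Hence $q$ is the point of least norm in this space, and is rational. It follows that $e^{F'}$ is tame on $\{|e^\sigma F|<C\}$.

Apply Lemma~\ref{grad} to $e^{F'}$, first with a constant $s$ and then with $s=\log T'$. By~\eqref{R} and $\|x^k\|^2\lesssim T'$, there is a constant $C_1$ such that
\begin{equation}\label{low}
F'_k\le-C_1\ \Longrightarrow\ (1+\|x^k\|)\eta'_k\ge c,\qquad F'_k\le-C_1\log T'\ \Longrightarrow\ \eta'_k\ge c .
\end{equation}
If $\E'_k+C_1\log T'\le0$ at a sufficiently large index, this quantity decreases by at least $ch'_k$ at that step, and hence at all later steps. That contradicts $F'_k=o(T')$.
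Therefore $-C_1\log T'\le\E_k'\le C$. As $\E'_k-F'_k=O(1)$, this proves (i).

(ii) The last bounds give $\sum_{i\le k}h'_i\eta_i'^2\lesssim\log T'$, so $\|w'^k\|\lesssim(T'\log T')^{1/2}$ by the Cauchy--Schwarz inequality. Since $q\perp\B$, Lemma~\ref{cons} gives the same bound for $\|x^k\|^2$.
If $\E'_k\to-\infty$, then~\eqref{low} gives $\eta_k'^2\gtrsim(T'\log T')^{-1/2}$, which contradicts the bound on the sum.
So $\E'_k$ converges, $\sum h'_k\eta_k'^2<\infty$, and $F'_k$ converges. The function $F'$ is tame on $\{|F'|<C\}$, and $\ip{q}{w'^k}=TF_k-F'_k$ is bounded.

(iii) By~\eqref{P2}, \eqref{quad}, and $\varepsilon_k\lesssim T^{-1/2}$, the sequence $F_k+\frac M2h_k\|v^{k-1}\|^2+T^{-5/4}$ decreases to $0$, by at least $ch_k\|v^k\|^2$ at each step.
By Lemma~\ref{rate}, each range $R/2\le T\le R$ contains an index with $\eta_k\lesssim1/R$. There the sequence is $O(R^{-1-\epsilon})$, by~\eqref{F} with $p=0$.
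The Cauchy--Schwarz inequality now gives $\sum_{R\le T\le2R}h_k\|v^k\|\lesssim R^{-\epsilon/2}$. Sum over dyadic $R$.
\end{proof}

\subsection{Escape to Infinity}
It remains to treat a drift that is not orthogonal to $\B$. The conservation law then forces the iterates to grow.

\begin{proposition}\label{esc}
In Lemma~\ref{next}, suppose that $q\not\perp\B$, and drop the primes from the quantities of order $j+1$. Then $x^k/\sqrt T$ has finite length and a nonzero limit. Moreover, $F_k+\alpha\log T$ converges for some $\alpha$, and $\eta_k\le\tilde\eta_k+CT^{-1/2}$ with $\sum_kh_k\tilde\eta_k^2<\infty$.
\end{proposition}
\begin{proof}
We have $P_\B u^k=-TP_\B q+o(T)$, so $\|x^k\|^2\asymp T$ by Lemma~\ref{cons}. Put $\sigma=\log T$ and $\alpha=-\liminf F_k/\sigma$, which is finite. Define
\[
\Pi=\frac14\sum_{i\notin\I}e^{2w_i-\sigma}=\frac1{4T}\sum_{i\notin\I}x_i^2,\qquad\Gamma=F+\Pi+\alpha\sigma,\qquad a^k=S\nabla\Pi,
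\]
and let $\tilde v^k=v^k-\omega_ka^k$, $\tilde\eta_k=\|\tilde v^k\|+\|\tilde v^{k-1}\|$, and $\gamma_k=\sqrt T\,\tilde\eta_k$. Direct computation gives
\[
\|a^k\|\lesssim T^{-1/2},\qquad\|Sa^k\|+\|a^k-a^{k-1}\|\lesssim T^{-1},\qquad\|a^k\|^2=\Pi_k/T+O(T^{-2}).
\]
In particular, $\eta_k\le\tilde\eta_k+CT^{-1/2}$. By~\eqref{P1} and~\eqref{BG},
\begin{equation}\label{E1}
(I+\lambda_kG)\tilde v^k=\beta_k(I-\lambda_kB)\tilde v^{k-1}-\lambda_kS\nabla\Gamma+O\bigl((1+\tilde\eta_k)/T\bigr).
\end{equation}
Consequently,
\begin{equation}\label{E2}
|\partial_i\Gamma|\lesssim\sqrt{(1+x_i^2)/T}\,(\gamma_k+T^{-1/2}),\qquad|\partial_iF|\lesssim\sqrt{(1+x_i^2)/T}\,(\gamma_k+1).
\end{equation}

\emph{Step 1: an approximate Euler identity.} We claim that, for some $\epsilon\in(0,\frac12)$,
\begin{equation}\label{euler}
|F_k/\sigma+\alpha|\le\epsilon\quad\Longrightarrow\quad\Bigl|\alpha+\tfrac12\sum_i\partial_iF\Bigr|\lesssim T^{-\epsilon}(1+\gamma_k).
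\end{equation}
Apply Lemma~\ref{flat} to $e^{F-\varsigma}$ on $\{e^{F-\varsigma}<2\}$, with $\xi=(\sigma,w,\varsigma)$, at $\varsigma=F_k$ and $s=\epsilon\sigma$. Let $J=\{i:x_i^k\ge T^{1/2-\epsilon}\}$ and
\[
V_1=\{(p_\sigma,p,p_\varsigma)\in V:p_i=p_\sigma/2\text{ for }i\in J\}.
\]
For $i\in J$ we have $|w^k_i-\sigma/2|\le\epsilon\sigma$. By~\eqref{lin}, $\xi$ is within $C\epsilon\sigma$ of $V_1\cap\{p_\varsigma=-\alpha p_\sigma\}$, with $C$ independent of $\epsilon$.
If $\epsilon<1/C$, this subspace contains a vector $(1,p,-\alpha)$, which can be taken from a fixed finite set.
The lemma gives $|\ip{p}{\nabla F}+\alpha|\lesssim T^{-\epsilon}(1+\gamma_k)$. By~\eqref{E2}, the same bound holds for $|\partial_iF|$ when $i\notin J$. This proves~\eqref{euler}.

\emph{Step 2: a decreasing quantity.} From~\eqref{P2} and Taylor's formula for $\Pi$,
\[
\Delta\Gamma_k\le h_k\bigl[\ip{S\nabla\Gamma}{v^k}+\tfrac12\ip{(B+G)v^k}{v^k}+\omega_k(\alpha-\Pi_k)/T+O\bigl(T^{-2}(1+\gamma_k)^2\bigr)\bigr].
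\]
Substitute $v^k=\tilde v^k+\omega_ka^k$. The terms containing $(B+G)a^k$ are $O(T^{-3/2}(1+\gamma_k))$. By~\eqref{E2},
\[
\ip{S\nabla\Gamma}{a^k}+\frac{\alpha-\Pi_k}T=\frac1T\Bigl(\alpha+\frac12\sum_i\partial_iF\Bigr)+O\bigl(T^{-3/2}(1+\gamma_k)\bigr).
\]
The derivation of~\eqref{quad} applies equally to~\eqref{E1}. Put $\tilde\E_k=\Gamma_k+\frac M2h_k\|\tilde v^{k-1}\|^2+T^{-\epsilon/2}$ and $\hat\gamma_k=\gamma_k+T^{-\epsilon/4}$. Under the hypothesis of~\eqref{euler}, all the errors in the bracket are $O(T^{-1-\epsilon}(1+\gamma_k)^2)$, and we obtain
\begin{equation}\label{E3}
\Delta\tilde\E_k\le-c\,\frac{h_k}T\,\hat\gamma_k^2 .
\end{equation}
Now $\tilde\E_k=F_k+\alpha\sigma+O(1)$. By the choice of $\alpha$, the inequality $\tilde\E_k\le\epsilon\sigma/2$ holds at arbitrarily large indices. At a large index it implies the hypothesis of~\eqref{euler}, and so it passes to the next index.
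Hence~\eqref{euler} and~\eqref{E3} apply to all large $k$, and $\tilde\E_k=o(\sigma)$. Since $\sum_{i\le k}h_i/T(i)\asymp\sigma$, it follows that $\liminf\gamma_k=0$.

Take a subsequence with $\gamma_k\to0$ on which $V$ and $J$ are fixed. If $V_1$ contains a vector $(1,p,-\alpha')$, then Step~1 gives the estimate in~\eqref{euler} for $\alpha'$ too, so $\alpha'=\alpha$. Since $V_1$ is rational, $\alpha$ is rational. Thus $e^\Gamma$ is tame on $\{\Pi<C\}$.

\emph{Step 3: finite length.} Use the variables $\xi=(\sigma,\zeta)$, where $\zeta_i=w_i-\sigma/2$ for all $i$. In these variables $\partial_\sigma\Gamma=\alpha+\frac12\sum_i\partial_iF$.
If $s\ge C$ and $|\zeta_i|>s$, then $x_i\le1$ or $x_i/\sqrt T\le e^{-s}$. So~\eqref{E2} and~\eqref{euler} give
\begin{equation}\label{E4}
R_s(\Gamma)\lesssim(e^{-s}+T^{-\epsilon/2})\hat\gamma_k .
\end{equation}
If $\tilde\E_k\to-\infty$, Lemma~\ref{grad} for $e^\Gamma$ gives $\hat\gamma_k\ge c$, contrary to Step~2. So $\tilde\E_k$ has a finite limit $\Gamma^*$.
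By~\eqref{E3}, $\sum h_k\tilde\eta_k^2<\infty$, $\Gamma_k\to\Gamma^*$, and $e_k:=\tilde\E_k-\Gamma^*\gtrsim T^{-\epsilon/2}$.

We claim that $e_k^{1-\vartheta}\lesssim\hat\gamma_k$ for a small $\vartheta\in(0,\frac12)$. If $\Gamma_k-\Gamma^*\le e_k/2$, then $e_k\lesssim\hat\gamma_k^2$ by the definition of $\tilde\E_k$.
Otherwise, apply Lemma~\ref{grad} to $\Gamma-\Gamma^*$ on $\{0<\Gamma-\Gamma^*<1\}$ with $s=\vartheta\log(1/e_k)$. Then~\eqref{E4} gives $e_k\lesssim(e_k^\vartheta+e_k)\hat\gamma_k$, which proves the claim.
By concavity and~\eqref{E3}, $\Delta(e_k^\vartheta)\le-ch_k\hat\gamma_k/T$. Hence $\sum_kh_k\hat\gamma_k/T<\infty$.

For $i\notin\I$ we have $x_i/\sqrt T=e^{\zeta_i}$ and
\[
\Delta\zeta_i^k=\frac{h_k\tilde v^k_i}{\sqrt{1+x_i^2}}-\frac{h_k\omega_k}{2T(1+x_i^2)}+O\Bigl(\frac{h_k}{kT}\Bigr).
\]
So $|\Delta(x^k_i/\sqrt T)|\lesssim h_k\hat\gamma_k/T$, which is summable.
For $i\in\I$, let $l$ be the first index with $q_i^l\ne0$. Then $|\Delta(x^k_i/\sqrt T)|\lesssim e^{-cT_l}(\Delta T_l+h_k\tilde\eta_k^2)$, which is also summable. The limit is nonzero because $\|x^k\|^2\asymp T$.
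\end{proof}

\subsection{Global Convergence}
\begin{theorem}[Convergence of MMBPG and MMBPGe]\label{main}
Let Assumptions~\ref{A1} and~\ref{A2} hold, and let $\{x^k\}$ be given by~\eqref{alg}. Then there is a rational vector $q\ge0$ with the following properties.
\begin{enumerate}
\item \emph{Global convergence.} Exactly one of the following holds:
\begin{enumerate}[label=(\alph*)]
\item $\sum_k\|x^{k+1}-x^k\|<\infty$, and $x^k$ converges to a KKT point;
\item for some $j\in\{1,\dots,N\}$, the sequence $x^k/\sqrt{\log_jt_k}$ has finite length and a nonzero limit.
\end{enumerate}
If $\B=\{0\}$, then (a) holds. Case (b) holds with $j=1$ if and only if $q\not\perp\B$.
\item \emph{Rate.} We have $t_k\asymp k$, $\ \log x^k/\log k\to-q$, and $\ t_k\bigl(\Psi(x^k)-\Psi^*\bigr)\to\|q\|^2$.
\item \emph{Stationarity modulo scaling.} Let $b^k\in\B$, and suppose that $e^{b^k}x^k\to\bar x$ and $b_i^k=o(\log k)$ along a subsequence. Then $\bar x$ satisfies the KKT conditions in coordinate $i$. Moreover, $q_i=0$ if $\bar x_i>0$, and $q_i=1$ if $\partial_i\Psi(\bar x)>0$.
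\end{enumerate}
\end{theorem}
\begin{proof}
(i) Start from $E-\Psi^*$, and apply Lemmas~\ref{dir} and~\ref{next} for as long as the new vector $q^j$ is nonzero and orthogonal to $\B$. Put $q=q^1$.
If $q^j\perp\B$, then $\ip{q^j}{u^k+\sum_{l\le j}T_lq^l}$ is bounded by Lemma~\ref{next}(ii). For each later order $j'$,
\[
u^k+\sum_{l\le j}T_lq^l=-\sum_{j<l\le j'}T_lq^l+o(T_{j'}),
\]
so $q^j\perp q^{j'}$. Hence at most $N$ nonzero vectors appear, and the process stops.

If it stops with $q^j\not\perp\B$, Proposition~\ref{esc} gives (b). If it stops with a zero vector, then $w^k$ has finite length by Lemma~\ref{next}(iii).
In $x^k=e^{w^k}\exp(-\sum_lT_lq^l)$, each coordinate of the second factor is eventually nonincreasing. So $x^k$ has finite length. Its limit is a KKT point by (iii) with $b^k=0$.

(ii) The first two claims follow from Lemmas~\ref{local} and~\ref{dir}. For the third, use the potential of order $1$, for which $T=\log t_k$, $w^k=u^k+Tq$, and
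\[
F_k=t_k(\Psi(x^k)-\Psi^*)-\ip{q}{w^k}.
\]
Consider the indices $i\ge k$ with $T(i)\le T(k)+1$. By Lemma~\ref{next}(ii) or Proposition~\ref{esc}, both $\sum h_i\eta_i^2$ and the oscillation of $F_i$ over these indices tend to $0$ as $k\to\infty$.
So we can choose $k'=k'(k)\ge k$ with $T(k')-T(k)\to0$ and $\eta_{k'}\to0$. By the Cauchy--Schwarz inequality, $w^{k'}-w^k\to0$. Together with~\eqref{P1}, this gives
\begin{equation}\label{good}
u^{k'}-u^k\to0,\qquad t_{k'}\bigl(1+(x^{k'})^2\bigr)^{-1/2}\nabla E(u^{k'})\to q .
\end{equation}
Now~\eqref{F} at order $0$ gives $t_{k'}(\Psi(x^{k'})-\Psi^*)\to\|q\|^2$. The same limit holds at $k$, since $F$ and $w$ change by $o(1)$ between $k$ and $k'$.

(iii) If $\bar x_i>0$, then $x_i^k=k^{o(1)}$ along the subsequence, so $q_i=0$.
By~\eqref{good}, $e^{b^k}x^{k'}\to\bar x$. Since $\nabla E$ is invariant under translation by $\B$, \eqref{good} also gives
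\[
t_{k'}\bigl(1+(x_i^{k'})^2\bigr)^{-1/2}e^{b_i^k}x_i^{k'}\,\bigl(\partial_i\Psi(\bar x)+o(1)\bigr)\to q_i .
\]
The positive factor in front is $k^{1-q_i+o(1)}$. Suppose that $\partial_i\Psi(\bar x)\ne0$. Then this factor is bounded, so $q_i\ge1$ and $\bar x_i=0$. The limit is therefore positive, which forces $\partial_i\Psi(\bar x)>0$ and $q_i=1$.
\end{proof}

\section{MMBPG and MMBPGe for KL-NMF}\label{app}
\subsection{Convergence Modulo Scaling}
We return to~\eqref{nmf}, with $x=Z=(W,H)$. The auxiliary function used in~\cite{TTI} is, up to a constant,
\[
\hat f_k=f_0-\sum_{i,l,j}X_{ij}\frac{W_{il}^kH_{lj}^k}{(W^kH^k)_{ij}}\log(W_{il}H_{lj}),\qquad f_0=\sum_{i,j}(WH)_{ij}.
\]
It has the form required in Assumption~\ref{A2}. By~\cite[Theorem 4.1]{TTI}, it is $L_k$-smad with $L_k$ bounded away from $0$ and $\infty$. From now on, the step-sizes satisfy Assumption~\ref{A2}; for example, MMBPG may use $\lambda_k=1/L_k$.

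The function $f$ is analytic on the open set where $(WH)_{ij}>0$ whenever $X_{ij}>0$, and this set contains the closure of every level set.
For the $\ell_1$ and squared Frobenius regularizers of~\cite{TTI}, Assumption~\ref{A1} holds with $\B=\{0\}$. So case (a) of Theorem~\ref{main} applies.

Now let $g\equiv0$. Write $W_l$ for the $l$th column of $W$ and $H_l$ for the $l$th row of $H$. Let $\B$ be spanned by the $r$ vectors that equal $1$ on $W_l$, $-1$ on $H_l$, and $0$ elsewhere.
Let $\bar Z^k$ be the \emph{balanced} rescaling of $Z^k$, that is, the one with $\|\bar W_l^k\|=\|\bar H_l^k\|$ for all $l$.
On a level set, $WH$ and hence each $\|W_l\|\|H_l\|$ is bounded. So Assumption~\ref{A1} holds and $\bar Z^k$ is bounded.

\begin{corollary}\label{cor}
Let $g\equiv0$. For every $X$ and every positive $Z^0$, MMBPG and MMBPGe satisfy the conclusions of Theorem~\ref{main}. In particular, $\|Z^k\|=O(\sqrt{\log k})$ and $f(Z^k)-\Psi^*=O(1/k)$. Moreover:
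\begin{enumerate}
\item Every accumulation point of $\bar Z^k$ is a KKT point. If one of them is isolated among the balanced KKT points, then $\bar Z^k$ converges.
\item Fix a support $\mathcal S$. For all $X\in\R_{++}^{\mathcal S}$ outside a semialgebraic set of measure zero, $(W^kH^k)_{ij}$ converges for all $(i,j)\in\mathcal S$ and every $Z^0$.
\item Let $Z^*$ be a strictly complementary accumulation point of $\bar Z^k$, and let $z(\cdot)$ count zero entries. Then
\[
t_k\bigl(f(Z^k)-\Psi^*\bigr)\to z(Z^*),\qquad\frac{\|W_l^k\|^2-\|H_l^k\|^2}{2\log k}\to z(W^*_l)-z(H^*_l)\quad\text{for every }l .
\]
\end{enumerate}
\end{corollary}
\begin{proof}
(i) Let $\bar Z^k\to Z^*$ along a subsequence. If $W_l^*=0$, then $H_l^*=0$, and the derivatives of $f$ in $W_l$ and $H_l$ vanish.
Otherwise $\|W_l^k\|\|H_l^k\|\asymp1$ along the subsequence, and both norms are $O(\sqrt{\log k})$. The $l$th scaling factor is then $k^{o(1)}$, so Theorem~\ref{main}(iii) applies.
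Since $\Delta u^k\to0$, we have $\Delta\bar Z^k\to0$. So the set of accumulation points is connected, which gives the second claim.

(ii) We show that, for generic $X$, the entries $Y_{ij}=(WH)_{ij}$ with $(i,j)\in\mathcal S$ take finitely many values at KKT points; compare the finiteness of the maximum likelihood degree~\cite{CHKS}.
The triples $(X,W,H)$ satisfying the KKT conditions form a semialgebraic set. Partition it into finitely many smooth semialgebraic manifolds on which the zero pattern of $(W,H)$ is constant.
On each of them, complementarity gives
\[
d\Bigl(\sum_{i,j}Y_{ij}-\sum_{\mathcal S}X_{ij}\log Y_{ij}\Bigr)=-\sum_{\mathcal S}\log Y_{ij}\,dX_{ij},\qquad\text{so}\qquad\sum_{\mathcal S}d\log Y_{ij}\wedge dX_{ij}=0 .
\]
By Sard's theorem, outside a semialgebraic null set $X$ is a regular value of the projection of each manifold. Over such an $X$, the last identity shows that $dY_{ij}$ vanishes on the fiber for $(i,j)\in\mathcal S$.
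Each fiber has finitely many components, which proves the finiteness. The claim now follows from (i) and connectedness.

(iii) Strict complementarity excludes $W_l^*=0$. So Theorem~\ref{main}(iii) shows that $q$ is the indicator vector of the zeros of $Z^*$. The first limit is Theorem~\ref{main}(ii). The second follows from it and Lemma~\ref{cons}, since
$\sum_i\log W^k_{il}-\sum_j\log H^k_{lj}+\frac12(\|W_l^k\|^2-\|H_l^k\|^2)$ is bounded.
\end{proof}

\subsection{Divergence of the Factors}
By Corollary~\ref{cor}(iii), the factors diverge whenever a strictly complementary accumulation point has different numbers of zeros in some $W_l^*$ and $H_l^*$.
For $X=(1,0)^{\mathsf T}$ and $r=1$, this happens from every start. Zeros in the data are not needed, however.

\begin{theorem}\label{div}
Let $(m,n,r)=(3,4,3)$ and $g\equiv0$, and fix $M$ and $\kappa$ in Assumption~\ref{A2}. There is a nonempty open set of positive matrices $X$, each of which has a nonempty open set of starts from which MMBPG and MMBPGe satisfy
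\[
\|H_3^k\|^2\sim2\log k,\qquad f(Z^k)-\Psi^*\sim7/t_k .
\]
\end{theorem}
\begin{proof}
We use a factorization with seven zeros, of the rigid type studied in~\cite{KK}. Let
\[
W=\begin{pmatrix}0&1&1\\1&0&1\\1&1&0\end{pmatrix},\qquad
H=\begin{pmatrix}0&1&2&1\\1&0&1&2\\1&1&0&0\end{pmatrix},\qquad
\Lambda=\begin{pmatrix}1&0&0&0\\0&1&0&0\\0&0&\frac13&\frac13\end{pmatrix}.
\]
Then $Y=WH$ is positive and $\Lambda H^{\mathsf T}=W=W^{\mathsf T}$. For small $\epsilon>0$, put $X_{ij}=Y_{ij}(1-\epsilon(W^{-1}\Lambda)_{ij})>0$.
At $(W,H)$ we have $\nabla_Wf=\epsilon I$ and $\nabla_Hf=\epsilon\Lambda$. So this is a strictly complementary KKT point.

At $\epsilon=0$, the Hessian of $f$ is the form $\sum_{i,j}(\dot WH+W\dot H)_{ij}^2/Y_{ij}$. Its kernel consists of the pairs $(WA,-AH)$.
Such a pair preserves the seven zeros only if
\[
\textstyle\sum_{i\ne l}A_{il}=0\ \ (l=1,2,3),\qquad A_{12}+A_{13}=A_{21}+A_{23}=0,\qquad A_{31}=A_{32}=0 .
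\]
These equations force $A$ to be diagonal, which corresponds to a scaling.
Fix the scaling by $W_{21}=W_{32}=W_{13}=1$. For small $\epsilon$, the Hessian in the remaining positive variables is then positive definite.
By the implicit function theorem, every nearby $X$ has a strictly complementary KKT point with the same zeros and the same second-order property. Modulo scaling, it is a strict local minimizer and an isolated KKT point.

Fix such an $X$, and let $Z^*$ be the balanced form of this point. Choose a closed ball around $Z^*$ in which, among balanced points, $Z^*$ is the only minimizer and the only KKT point.
Suppose that $\bar Z^k$ lies in the ball. By Lemma~\ref{local},
\[
f(Z^k)+MD_\phi(Z^{k-1},Z^k)\le f(Z^0).
\]
So $\|\bar Z^k-Z^*\|$ and $D_\phi(Z^{k-1},Z^k)$ are arbitrarily small, uniformly in $k$, once $\bar Z^0$ is close to $Z^*$.
Then $\nabla E(u^k)$ and $\log y^k-u^k$ are small, and hence so is $y^k\nabla\hat f_k(y^k)$.
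In one variable, $|1-y/x|\le|y(\phi'(x)-\phi'(y))|$. So~\eqref{opt} shows that $\Delta u^k$ is small, and $\bar Z^{k+1}$ lies in the ball.

By induction and Corollary~\ref{cor}(i), $\bar Z^k\to Z^*$. We have $z(Z^*)=7$, $z(W_3^*)=1$, and $z(H_3^*)=2$. Since $\|W_3^k\|\|H_3^k\|$ is bounded, Corollary~\ref{cor}(iii) gives both claims.
\end{proof}

\section{Conclusions}\label{end}
For analytic objectives that are level-bounded modulo scaling, MMBPG and MMBPGe either converge to a KKT point or escape in a definite direction at an iterated-logarithmic speed.
For unregularized KL-NMF, escape occurs on open sets of instances, while the balanced factors approach the KKT set for all data.
It remains open whether the balanced factors always converge when the iterates escape and the limiting KKT points are not isolated.

\end{document}
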